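# The Price of Universality in Multi Terminal Analog Compression with Hadamard Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the measurement rates at which $t$ terminals, each keeping some rows of the Sylvester Hadamard matrix, can preserve the Rényi information dimension (RID) of every source in a given family. The sources are memoryless, have positive RID and finite variance, and are linear or real-analytic functions of independent nonsingular variables. The rate region has a single-letter description and is achieved by an explicit choice of rows. For two terminals it is the Slepian-Wolf type region of Haghighatshoar and Abbe. From three terminals on it can be strictly smaller. For vanishing loss, the worst ratio between the two minimal sum rates is exactly $\lfloor (t+1)^2/4\rfloor/t$. If a fraction $\epsilon$ of the RID may be lost, the worst ratio tends to $\ln(1/\epsilon)$ as $t$ grows. The lower bounds hold for any basis shared by the terminals. To recover the whole Slepian-Wolf type region for every family, $\lceil t/2\rceil$ different bases are necessary and sufficient. The criterion throughout is preservation of the RID, and decoding algorithms are not addressed.**

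***Index Terms*—Rényi information dimension, Distributed analog compression, Universal compression, Partial Hadamard matrices, Matroids, Sharp thresholds.**

## I. Introduction

### A. Universal distributed compression

Wu and Verdú [2] identified the RID as the number of linear measurements per sample that a nonsingular memoryless source requires. Haghighatshoar and Abbe [1] showed that the RID polarizes under the Hadamard transform, and obtained deterministic partial Hadamard matrices that preserve it at this rate. For two correlated terminals they obtained an analog of the Slepian-Wolf region, called the Rényi information region. Their most general statement [1, Theorem 12] is a universal one: if a rate pair lies in the region of every source in a family, then one pair of partial Hadamard matrices serves the whole family. They expect the two terminal theory to carry over to any number of terminals.

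For a known source this is correct. For a family of sources it is not. Suppose that two of three terminals observe the same Gaussian signal, the remaining one observes zero, and the encoders are designed without knowing the pair. The rates $(\frac12,\frac12,\frac12)$ lie in the region of all three sources. However, a Hadamard coefficient of the signal is lost unless a member of the pair measures it. Almost every row must therefore be measured at least twice, and the sum rate is at least $2$.

This paper determines how far universality extends. The Slepian-Wolf conditions correspond to the coordinate subspaces of $\mathbb R^t$. We show that a shared basis imposes one condition for *every* subspace, and that Hadamard rows face no further obstruction. We then compute the worst-case cost of the additional conditions, and the number of bases needed to remove them. The results also cover nonlinear dependence between the terminals, which lies outside the model of [1].

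Among later works, [3] reaches the two terminal region of a known source with independent spatially coupled Gaussian matrices and message passing, and [4] gives a successive cancellation decoder for single terminal Hadamard compression. The closest result that we know is due to Abdelhadi, Sandon, Abbe and Urbanke [5]. For a two user binary channel with correlated additive noise, they show that the intersection of the two codes creates one additional rate constraint, and they determine the region of Reed-Muller codes. Our converse rests on the same overlap effect. Here the alphabet is $\mathbb R$, the number of users is arbitrary, there is a continuum of constraints, and the overlap pattern is optimized against a family of sources.

Our achievability proof does not use polarization. It adapts the symmetry and sharp threshold method of Kudekar et al. [6], with large stabilizer orbits in place of double transitivity as in [7], to random subspaces of $\mathbb R^t$. Matroids and subspace-valued channels arise in multiple access polarization in [8], [9], and our maximum over subspaces resembles the formula for noncommutative rank [10]. The selected rows form partial spreads, as in Dillon's difference sets [11]. The logarithmic upper bound uses the rounding argument of [12], and sign changes before a Hadamard transform are familiar from [13].

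### B. Notations and preliminaries

We write $[t]=\{1,\dots,t\}$, $a_+=\max(a,0)$ and $\rho(A)=\sum_{j\in A}\rho_j$. The symbol $\log$ denotes the binary logarithm. For $N$ a power of two, $H_N$ is the Sylvester Hadamard matrix, and a *partial Hadamard matrix* is a set of its rows.

For $A\subset[t]$, let $\mathbf 1_A$ be its indicator vector, and let $K_A=\{v\in\mathbb R^t:v_j=0\text{ for all }j\in A\}$. For a subspace $W\subset\mathbb R^t$, put
$$r_W(A)=\dim W-\dim(W\cap K_A).$$
This is the dimension of the projection of $W$ on the coordinates in $A$, so it is the rank function of a matroid on $[t]$. The closure of $A$ is $\mathrm{cl}(A)=\{j:r_W(A\cup\{j\})=r_W(A)\}$. It has the same rank as $A$.

With $[X]_\ell=\lfloor \ell X\rfloor/\ell$ taken componentwise, the conditional RID is
$$d(X|Y)=\lim_{\ell\to\infty}\frac{H([X]_\ell|Y)}{\log \ell},$$
and $d(X)$ is the case of constant $Y$.

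We will use the influence inequality of Bourgain, Kahn, Kalai, Katznelson and Linial [14], in the form of [15, Theorem 2.3]. Let $\mathcal E$ be an event with $0<\mathbb P(\mathcal E)<1$ in a finite power of an arbitrary probability space. Let $I_y$ be the probability that, given all coordinates other than $y$, the conditional probability of $\mathcal E$ lies strictly between $0$ and $1$. Then, for an absolute constant $c_0>0$,
$$\sum_y I_y\ \ge\ c_0\,\mathbb P(\mathcal E)(1-\mathbb P(\mathcal E))\log\frac1{\max_y I_y}.\tag{1}$$

## II. Rényi information dimension along a subspace

A nonsingular random variable is a mixture of a discrete and an absolutely continuous one. We attach to it an indicator $\Theta$, equal to $1$ when the continuous component is drawn.

**Definition 1.** A *source* is the law $\pi$ of a vector $X=g(Z_1,\dots,Z_M)\in\mathbb R^t$, where the $Z_i$ are independent and nonsingular, $g:\mathbb R^M\to\mathbb R^t$ is real-analytic, and $\mathbb E\|X\|^2<\infty$. Its *tangent space* is the random subspace
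$$V=\mathrm{span}\{\partial_i g(Z):\Theta_i=1\}.$$

Linear maps $g$ give the space $\mathcal L$ of [1]. In that case the next lemma is a restatement of [1, Theorem 1]. The general case is proved in Appendix B.

**Lemma 1.** *For every matrix $B$ with $t$ columns, $d(X|BX)=\mathbb E\dim(V\cap\ker B)$.*

**Definition 2.** The *RID of $\pi$ along a subspace $W$* is $d_\pi(W)=\mathbb E\dim(V\cap W)$. We write $d(\pi)=d_\pi(\mathbb R^t)=d(X)$.

Thus $d_\pi(W)$ is the dimension that remains when $X$ is known modulo $W$. Throughout, a *family* $\Pi$ is any nonempty set of sources in $\mathbb R^t$, each of positive RID.

**Definition 3.** The *Rényi information region* $\mathcal R(\Pi)$ consists of the $\rho\in[0,1]^t$ such that
$$\rho(A)\ge d(X|X_{A^c})=d_\pi(K_{A^c})\quad\text{for all }A\subset[t],\ \pi\in\Pi.$$

For $t=2$ this is the region of [1]. Membership in it bounds the RID along every subspace.

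**Lemma 2.** *If $\rho\in\mathcal R(\Pi)$ and $\pi\in\Pi$, then for every subspace $W$,*
$$d_\pi(W)\le c_\rho(W):=\min_{A\subset[t]}\{r_W(A)+\rho(A^c)\}.$$

*Proof:* Projecting $V\cap W$ on the coordinates in $A$ gives $\dim(V\cap W)\le r_W(A)+\dim(V\cap K_A)$. Take expectations. ∎

## III. Main results

Subsection III-A gives the dimension lost by a selection of rows, and Subsection III-B turns this into a rate region. Subsections III-C and III-D compare that region with $\mathcal R(\Pi)$.

### A. The loss of a selection of rows

Let $\mathbf X$ consist of $N$ independent copies of $X$. Terminal $j$ observes the vector $\mathbf X_j\in\mathbb R^N$ of their $j$-th components and applies an $m_N^j\times N$ matrix $\Phi_N^j$. The *loss* is
$$\Delta_N(\pi)=\frac1N\,d(\mathbf X\,|\,\Phi_N^1\mathbf X_1,\dots,\Phi_N^t\mathbf X_t).$$
An *ensemble* specifies these matrices for infinitely many $N$. We use the restricted iso-entropy property (REP) in the form given in [1, Remark 11].

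**Definition 4.** An ensemble is *$\epsilon$-REP$(\Pi)$* if $\Delta_N(\pi)\le\epsilon\,d(\pi)$ for all its block lengths $N$ and all $\pi\in\Pi$. It has *rate at most $\rho$* if $\limsup m_N^j/N\le\rho_j$ for every $j$.

**Definition 5.** Suppose that every $\Phi_N^j$ is a set of rows of the same invertible $N\times N$ matrix. Let $S(\xi)\subset[t]$ be the set of terminals that use row $\xi$. The *profile* $\lambda_N$ is the law of $S(\xi)$ for a uniformly chosen row.

For any law $\lambda$ of a random set $S\subset[t]$, define
$$\psi(\lambda,\pi)=\sup_{W\subset\mathbb R^t}\{d_\pi(W)-\mathbb E\,r_W(S)\},\tag{2}$$
where $W$ ranges over subspaces. Taking $W=0$ shows that $\psi\ge0$.

**Theorem 1** (Converse result). *If all terminals take their rows from one invertible matrix, then $\Delta_N(\pi)\ge\psi(\lambda_N,\pi)$ for every source $\pi$.*

**Theorem 2** (Achievability result). *For each $t$ there is a sequence $\tau_N=O((\log N)^{-1/8})$ with the following property. For every $\lambda$ and every $N=4^n$, $n\ge1$, there are explicit partial Hadamard matrices with $m_N^j/N\le\mathbb P(j\in S)+\tau_N$ such that, simultaneously for all sources $\pi$,*
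$$\Delta_N(\pi)\le\psi(\lambda,\pi)+\tau_N\,d(\pi).$$

**Remark 1.** The matrices depend only on $\lambda$ and $N$. For a given profile they are asymptotically optimal for all sources at once, among all selections from all shared bases.

### B. The universal measurement region

**Definition 6.** For $0\le\epsilon<1$, the region $\mathcal H_\epsilon(\Pi)$ consists of the $\rho\in[0,1]^t$ such that, for every $\epsilon'>\epsilon$, some $\epsilon'$-REP$(\Pi)$ ensemble of partial Hadamard matrices has rate at most $\rho$.

**Theorem 3** (Measurement region). *A vector $\rho\in[0,1]^t$ belongs to $\mathcal H_\epsilon(\Pi)$ if and only if there is a random set $S\subset[t]$ with $\mathbb P(j\in S)\le\rho_j$ for all $j$ and*
$$\mathbb E\,r_W(S)\ \ge\ d_\pi(W)-\epsilon\,d(\pi)\tag{3}$$
*for all $\pi\in\Pi$ and all subspaces $W\subset\mathbb R^t$.*

**Remark 2.** There are finitely many matroids on $[t]$, so $\mathcal H_\epsilon(\Pi)$ is a polytope even when $\Pi$ is infinite. For $W=K_{A^c}$ we have $r_W(S)=|S\cap A|$. Hence $\mathcal H_0(\Pi)\subset\mathcal R(\Pi)$.

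**Corollary 1.** *If $t\le2$, or if $\Pi$ has one element, then $\mathcal H_0(\Pi)=\mathcal R(\Pi)$.*

**Remark 3.** For linear sources of positive RID, the case $t=2$ is the statement of [1, Theorem 12]. Corner points and time sharing do not suffice to prove it. Take $\rho=(\frac12,\frac12)$. Let the first source have $X_1=X_2$ Gaussian, and let the second have independent components of RID $\frac12$. The polar design for the second source uses the same rows at both terminals, so it loses half the RID of the first. The time-shared design for the first source leaves one terminal silent in each block, so it loses half the RID of the second.

### C. The price of universality

Define the worst-case ratio of sum rates
$$\kappa_t(\epsilon)=\sup_\Pi\ \frac{\min\{\rho([t]):\rho\in\mathcal H_\epsilon(\Pi)\}}{\min\{\rho([t]):\rho\in\mathcal R(\Pi)\}}.$$

**Theorem 4** (Price of universality).

1. *For every $t\ge1$,*
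$$\kappa_t(0)=\frac1t\left\lfloor\frac{(t+1)^2}{4}\right\rfloor.$$
2. *For $0<\epsilon<1$, we have $\kappa_t(\epsilon)\le\ln(1/\epsilon)$ and $\lim_{t\to\infty}\kappa_t(\epsilon)=\ln(1/\epsilon)$.*
3. *For every $t$ and $\Pi$, $\mathcal R(\Pi)\subset\mathcal H_{1/e}(\Pi)$. No constant smaller than $1/e$ has this property.*

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| $\kappa_t(0)$ | 1 | 1 | 4/3 | 3/2 | 9/5 | 2 | 3 |

TABLE I: The price of universality for vanishing loss

All the lower bounds come from finite families in $\mathcal L$, namely
$$\Pi_k=\{\text{law of }U\mathbf 1_A:\ A\subset[t],\ |A|=k\},\qquad U\sim\mathcal N(0,1).$$

**Remark 4.** The gap does not require terminals that observe zero. Let four terminals be split into two pairs in an unknown way, each pair observing its own independent standard Gaussian signal. All marginals are then known and equal, and $(\frac12,\frac12,\frac12,\frac12)\in\mathcal R(\Pi)$. Condition (3) with $\epsilon=0$ forces $S$ to meet all six pairs, so the sum rate is at least $3$.

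### D. Several bases

Fix a partition of the terminals into groups, the largest of size $t_0$. Call an ensemble *grouped* if the terminals within each group take their rows from a common invertible matrix.

**Theorem 5** (Grouped ensembles).

1. *For every $\Pi$, $\rho\in\mathcal R(\Pi)$ and $\epsilon>0$, there is an $\epsilon$-REP$(\Pi)$ grouped ensemble of sum rate at most $\kappa_{t_0}(0)\rho([t])$. If $t_0\le2$, it has rate at most $\rho$. The matrix of each group is $H_N$ times an explicit diagonal $\pm1$ matrix.*
2. *For no choice of invertible matrices does the first assertion hold with a factor smaller than $\kappa_{t_0}(0)$.*
3. *If $t_0\ge3$, an $\epsilon$-REP$(\Pi_2)$ grouped ensemble of rate at most $(\frac12,\dots,\frac12)\in\mathcal R(\Pi_2)$ must have $\epsilon\ge\frac16$.*

In particular, $\lceil t/2\rceil$ bases suffice to achieve all of $\mathcal R(\Pi)$ for every $\Pi$. With fewer bases, three terminals share one, and the family $\Pi_2$ cannot be served at every point of its region.

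## IV. Proof techniques

This section contains the constructions and their full analysis. The converse parts are proved in Appendix A.

### A. Selecting rows along lines

Index the samples by a set $\Omega$ of size $N$. Let $\mathcal C$ be the space of functions $f:\Omega\to\mathbb R^t$ whose $j$-th component lies in $\ker\Phi_N^j$ for every $j$. The block $\mathbf X$ is itself of the form in Definition 1, so Lemma 1 gives
$$\Delta_N(\pi)=\frac1N\,\mathbb E\dim\{f\in\mathcal C: f(x)\in V_x\text{ for all }x\in\Omega\},\tag{4}$$
where the $V_x$ are independent copies of $V$. The right sides of (2) and (4) make sense for any Borel law $\mu$ of a random subspace. We denote them by $\psi(\lambda,\mu)$ and $\Delta_N(\mu)$.

Suppose that the rows come from an invertible matrix $T$. Then $f\in\mathcal C$ exactly when $(Tf)(\xi)\in K_{S(\xi)}$ for all $\xi$. Let $\mathcal C_W$ consist of the members of $\mathcal C$ with values in $W$. Since $T$ acts bijectively on $W$-valued functions,
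$$\frac1N\dim\mathcal C_W=\frac1N\sum_\xi\dim(W\cap K_{S(\xi)})=\dim W-\mathbb E_{\lambda_N}r_W(S).\tag{5}$$

**Construction:** Let $q=2^n$, $N=q^2$ and $\Omega=\mathbb F_q^2$. Using a pair of trace-dual bases of $\mathbb F_q$ over $\mathbb F_2$, write the entries of $H_N$ as
$$(-1)^{\mathrm{Tr}(\xi_1x_1+\xi_2x_2)},\qquad \xi,x\in\Omega.$$
The nonzero row indices split into $q+1$ punctured lines through the origin, each of size $q-1$. Given $\lambda$, go through the sets $A\ne[t]$ in a fixed order, and put $S(\xi)=A$ on the next $\lfloor(q+1)\lambda(A)\rfloor$ lines. Put $S(\xi)=[t]$ on the remaining lines and at $\xi=0$.

For $A\neq[t]$ we have $\lambda(A)-1/q\le\lambda_N(A)\le\lambda(A)$. Thus $\lambda_N$ arises from $\lambda$ by moving mass at most $2^t/q$ to $[t]$. In particular, $\psi(\lambda_N,\mu)\le\psi(\lambda,\mu)$.

Replacing $f(x)$ by $f(ax+b)$, with $a\in\mathbb F_q^*$ and $b\in\Omega$, replaces $(H_Nf)(\xi)$ by $\pm(H_Nf)(\xi/a)$. Therefore $\mathcal C$ and every $\mathcal C_W$ are invariant under these substitutions.

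**Proposition 1.** *There is an absolute constant $C$ such that this construction satisfies, for every $\mu$,*
$$\Delta_N(\mu)\le\psi(\lambda,\mu)+\eta_N,\qquad \eta_N=C\,t\,(t/\log q)^{1/4}.$$

The idea is to examine the values at one position that are compatible with the constraints at all other positions. After a small perturbation of $\mu$, this subspace is almost deterministic, and it supplies the subspace $W$ in (2).

*Proof:* Put $\gamma=(t/\log q)^{1/4}$. Since $\Delta_N\le t$, we may assume that $\gamma\le\frac12$, and hence that $q\ge4$.

*Step 1: Perturbation.* For $0\le s\le\gamma$, let the $V_x$ be independent with law
$$\mu_s=(1-\gamma)\mu+(\gamma-s)\delta_{\{0\}}+s\,\delta_{\mathbb R^t}.$$
Changing one $V_x$ changes the dimension in (4) by at most $t$. A coupling therefore gives
$$|\Delta_N(\mu_s)-\Delta_N(\mu)|\le t\gamma,\qquad|\psi(\lambda,\mu_s)-\psi(\lambda,\mu)|\le t\gamma.\tag{6}$$

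Let $\mathcal Z$ be the space in (4), and define the *extrinsic space*
$$E_x=\{f(x): f\in\mathcal C,\ f(y)\in V_y\text{ for all }y\ne x\}.$$
It does not depend on $V_x$, and it increases with each other $V_y$. By translation invariance its law does not depend on $x$. Evaluation at $x$ gives
$$\dim\mathcal Z=\dim\{f\in\mathcal Z:f(x)=0\}+\dim(E_x\cap V_x),\tag{7}$$
where the first term on the right does not depend on $V_x$.

Put $\phi(s)=\Delta_N(\mu_s)$ and $e(s)=\mathbb E\dim E_0$. Both are polynomials in $s$. For any bounded measurable function $F$ of $(V_y)_{y\in\Omega}$, the product rule gives
$$\frac{d}{ds}\mathbb EF=\sum_y\mathbb E\big[F|_{V_y=\mathbb R^t}-F|_{V_y=0}\big].$$
Together with (7), this yields
$$\phi'(s)=e(s),\qquad e'(s)\ge\sum_{y\ne0}p_y(s).\tag{8}$$
Here $p_y(s)$ is the probability that $E_0$ differs between the settings $V_y=0$ and $V_y=\mathbb R^t$. In particular, $e$ is nondecreasing.

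*Step 2: The extrinsic space has a large atom.* Let $u(s)=1-\max_W\mathbb P(E_0=W)$. We claim that, for an absolute constant $C_1$,
$$u(s)\le C_1\,e'(s)/\log q.\tag{9}$$

Assume that $u(s)>0$. There is an event $\mathcal E$ determined by $E_0$ with $\mathbb P(\mathcal E)(1-\mathbb P(\mathcal E))\ge\frac29u(s)$. Indeed, if the largest atom of $E_0$ has mass at least $\frac13$, use that atom. Otherwise, some Borel set of subspaces has probability in $[\frac13,\frac23]$.

If $E_0$ is the same for $V_y=0$ and $V_y=\mathbb R^t$, then by monotonicity it is the same for every value of $V_y$. Hence $I_y\le p_y$. Invariance under $x\mapsto ax$ gives $p_{ay}=p_y$, so (8) implies
$$\sum_yI_y\le e'(s),\qquad\max_yI_y\le\frac{e'(s)}{q-1}.$$
If $e'(s)\le\sqrt{q-1}$, then (1) gives $e'(s)\ge\frac{c_0}{9}u(s)\log(q-1)$. Otherwise, $u(s)\le1\le e'(s)/\sqrt{q-1}$. In both cases (9) follows.

*Step 3: Restriction to the atom.* Put $h=\gamma^2$ and fix $s\in[h,\gamma]$. Write $u=u(s)$, and fix $W$ with $\mathbb P(E_0=W)=1-u$. Define $\mathcal Z^W$, $E_x^W$, $\phi_W$ and $e_W$ as above, with $\mathcal C_W$ in place of $\mathcal C$. Step 1 applies to $\mathcal C_W$ as well. Thus, on all of $[0,\gamma]$, we have $\phi_W\le\phi$, and $\phi_W'=e_W$ is nondecreasing. We derive four inequalities.

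First, every $f\in\mathcal Z$ has $f(x)\in E_x$. So $\mathcal Z^W$ is cut out of $\mathcal Z$ by at most $t$ linear conditions for each $x$ with $E_x\ne W$. Hence
$$\phi(s)\le\phi_W(s)+tu.\tag{10}$$

Second, start from $\mathcal C_W$ and impose the constraints $f(x)\in V_x$ one at a time. Just before the constraint at $x$ is imposed, the possible values of $f(x)$ form a space $E'$ with $E_x^W\subset E'\subset W$. The dimension then drops by
$$\dim E'-\dim(E'\cap V_x)\ge\dim E_x^W-\dim(W\cap V_x).$$
Summing over $x$, taking expectations and using (5), we obtain
$$\phi_W(s)\le\psi(\lambda,\mu_s)+\dim W-e_W(s).\tag{11}$$

Third, the monotonicity of $e_W$ and $e$, together with (10) and $\phi_W\le\phi$, gives
$$h\,e_W(s)\ge\phi_W(s)-\phi_W(s-h)\ge\phi(s)-tu-\phi(s-h)\ge h\,e(s-h)-tu.\tag{12}$$

Fourth, the choice of $W$ gives
$$e(s)\ge(1-u)\dim W\ge\dim W-tu.\tag{13}$$

Combining (10)–(13) and using $h\le1$,
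$$\phi(s)\le\psi(\lambda,\mu_s)+\frac{3t\,u(s)}h+e(s)-e(s-h).$$

*Step 4: Averaging.* By (6) and (9), every $s\in[h,\gamma]$ satisfies
$$\Delta_N(\mu)-\psi(\lambda,\mu)\le2t\gamma+\frac{3C_1t\,e'(s)}{h\log q}+e(s)-e(s-h).$$
The interval has length at least $\gamma/2$. Since $0\le e\le t$, the integral of $e'$ over it is at most $t$, and the integral of $e(s)-e(s-h)$ is at most $th$. The average of the right side is therefore at most
$$2t\gamma+\frac{6C_1t^2}{\gamma^3\log q}+2t\gamma=(4+6C_1)\,t\gamma.\qquad∎$$

**Proof of Theorem 2:** Let $\tau=\min(1,\sqrt{\eta_N})$, and apply the construction to $\lambda'=(1-\tau)\lambda+\tau\delta_{[t]}$. The bound on the rates holds with $\tau_N=\tau+2^t/q$. We show that, for every law $\mu$,
$$\Delta_N(\mu)\le\psi(\lambda,\mu)+\tau\,\mathbb E\dim V.\tag{14}$$
If $\tau=1$, all rows are measured and the loss is zero. So assume that $\tau^2=\eta_N$. If $\mathbb E\dim V\ge\tau$, then (14) follows from Proposition 1, since $\psi(\lambda',\mu)\le\psi(\lambda,\mu)$.

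Otherwise, $p=\mathbb P(V\ne0)\le\mathbb E\dim V<\tau$. Let $\nu_p=(1-p)\delta_{\{0\}}+p\,\delta_{\mathbb R^t}$. Enlarging every nonzero $V_x$ to $\mathbb R^t$ shows that $\Delta_N(\mu)\le\Delta_N(\nu_p)$. The computation (8), with $\gamma=1$, shows that $p\mapsto\Delta_N(\nu_p)$ is convex, and this function vanishes at $0$. Also $\mathbb E_{\lambda'}r_W(S)\ge\tau\dim W$, so $\psi(\lambda',\nu_\tau)=0$. Therefore
$$\Delta_N(\mu)\le\frac p\tau\,\Delta_N(\nu_\tau)\le\frac p\tau\,\eta_N\le\tau\,\mathbb E\dim V.\qquad∎$$

**Proof of Theorem 3:** Condition (3) says that $\psi(\lambda,\pi)\le\epsilon\,d(\pi)$ for all $\pi\in\Pi$. If it holds, use the matrices of Theorem 2 at the block lengths with $\tau_N\le\epsilon'-\epsilon$.

Conversely, take an $\epsilon'$-REP$(\Pi)$ ensemble of rate at most $\rho$. By Theorem 1, each of its profiles satisfies (3) with $\epsilon'$ in place of $\epsilon$. A limit point of the profiles does too, and its marginals are at most $\rho$. Take a further limit point as $\epsilon'\downarrow\epsilon$. ∎

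### B. Choosing the profile

By Lemma 2 and Theorem 3, the upper bounds in Theorem 4 reduce to finding a small random set whose expected rank is comparable to $c_\rho(W)$ for all $W$ at once. Put
$$\kappa_t^*=\frac1t\max_{1\le k\le t}k(t-k+1)=\frac1t\left\lfloor\frac{(t+1)^2}4\right\rfloor.$$
This sequence is nondecreasing and starts at $1$.

**Lemma 3.** *For every $\rho\in[0,1]^t$ there is a random set $S$ such that $\mathbb E\,r_W(S)\ge c_\rho(W)$ for all $W$ and $\mathbb E|S|\le\kappa_t^*\rho([t])$. If $t\le2$, it also satisfies $\mathbb P(j\in S)=\rho_j$.*

*Proof:* Suppose first that $\rho([t])\le1$. Take $S=\{j\}$ with probability $\rho_j$, and $S=\emptyset$ otherwise. Then $\mathbb E\,r_W(S)=\rho(\mathrm{cl}(\emptyset)^c)\ge c_\rho(W)$, and the other claims are immediate.

Now let $\rho([t])>1$, and order the terminals so that $\rho_1\le\dots\le\rho_t$. Let $k\ge2$ be the least index with $\rho([k])>1$, and put
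$$\beta=\rho([k-1])\le1,\qquad\omega=\rho([k])-1,\qquad B=\{k+1,\dots,t\}.$$
Draw at most one element of $[k-1]$, choosing $i$ with probability $\rho_i$. The set $S$ consists of $B$, the drawn element if there is one, and possibly $k$. We omit $k$ only when an element was drawn, in such a way that
$$\mathbb P(i\text{ is drawn and }k\notin S)=(\rho_i-\omega)_+.$$
For $t=2$ this probability is $1-\rho_2$, so the marginals of $S$ equal $\rho$.

*The rank.* Let $A_0=\mathrm{cl}(B)$ and $A_1=\mathrm{cl}(B\cup\{k\})$. If $k\in A_0$, then
$$\mathbb E\,r_W(S)=r_W(A_0)+\rho(A_0^c)\ge c_\rho(W).$$
Otherwise, $r_W(A_1)=r_W(B)+1$ and
$$r_W(S)=r_W(B)+\mathbf 1\{S\text{ meets }A_1^c\}+\mathbf 1\{S\text{ meets }A_1\setminus A_0\}.$$
The first event has probability $\rho(A_1^c)$. Put $Q=[k]\setminus(A_1\setminus A_0)$, which is a subset of $[k-1]$. The second event has probability
$$1-\sum_{i\in Q}(\rho_i-\omega)_+\ \ge\ 1-(\rho(Q)-\omega)_+=\min\{1,\rho(A_1\setminus A_0)\}.$$
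Hence
$$\mathbb E\,r_W(S)\ge\min\{r_W(A_1)+\rho(A_1^c),\ r_W(A_0)+\rho(A_0^c)\}\ge c_\rho(W).$$

*The size.* Put $a=t-k+1$ and $z=\rho_k$. Then $\rho([t])\ge\beta+az$, and
$$\mathbb E|S|=a+\sum_{i<k}\min(\rho_i,\omega)\le a+\min\{\beta,\ (k-1)(\beta+z-1)\}.\tag{15}$$
The point $(\beta,z)$ satisfies $\beta\le1$, $z\le1$, $\beta+z\ge1$ and $\beta\le(k-1)z$. These inequalities define the polygon with vertices
$$P_1=(0,1),\quad P_2=\Big(\frac{k-1}k,\frac1k\Big),\quad P_3=\Big(1,\frac1{k-1}\Big),\quad P_4=(1,1),$$
where $P_3=P_4$ if $k=2$. The two terms of the minimum in (15) agree on the segment $P_1P_3$. So the right side of (15) is affine on each of the triangles $P_1P_2P_3$ and $P_1P_3P_4$, and it suffices to compare it with $\kappa_t^*(\beta+az)$ at the vertices. Its ratios to $\beta+az$ at $P_1,\dots,P_4$ are
$$1,\qquad\frac{k(t-k+1)}t,\qquad\frac{(k-1)(t-k+2)}t,\qquad1.$$
All four are at most $\kappa_t^*$. ∎

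**Proof of Corollary 1:** For $t\le2$, combine Lemmas 2 and 3 with Theorem 3.

Now let $\Pi=\{\pi\}$. The function $A\mapsto\mathbb E\,r_V(A)$ is a polymatroid rank function, and the constraints of $\mathcal R(\Pi)$ read $\rho(A)\ge\mathbb E\,r_V([t])-\mathbb E\,r_V(A^c)$. By the greedy description of such polyhedra [16], every solution dominates a convex combination of the corner points
$$\rho_j=\mathbb E\big[r_V([j])-r_V([j-1])\big],$$
one for each ordering of the terminals. Theorem 3 shows that $\mathcal H_0(\Pi)$ is convex and closed upward in $[0,1]^t$, so it suffices to treat a corner.

Take $S=\{j:r_V([j])>r_V([j-1])\}$, which has the required marginals. The projection on the coordinates in $S$ is injective on $V$, and hence on $V\cap W$. Thus $r_W(S)\ge\dim(V\cap W)$, which gives (3) with $\epsilon=0$. ∎

**Proof of Theorem 4, achievability part:** Lemmas 2 and 3 and Theorem 3 give $\kappa_t(0)\le\kappa_t^*$.

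For $\epsilon>0$ we use the argument of [12]. Fix $\rho\in\mathcal R(\Pi)$. Let each terminal $j$ arrive at an independent exponential time of rate $\rho_j$, and let $S_\theta$ be the set that has arrived by time $\theta$. The function $G(\theta)=\mathbb E\,r_W(S_\theta)$ satisfies $G(0)=0$ and
$$G'(\theta)=\mathbb E\,\rho(\mathrm{cl}(S_\theta)^c)\ge c_\rho(W)-G(\theta).$$
Hence $G(\theta)\ge(1-e^{-\theta})c_\rho(W)$. For $\theta=\ln(1/\epsilon)$, Lemma 2 gives
$$G(\theta)\ge(1-\epsilon)d_\pi(W)\ge d_\pi(W)-\epsilon\,d(\pi).$$
Also $\mathbb P(j\in S_\theta)\le\theta\rho_j$. Theorem 3 now gives $\kappa_t(\epsilon)\le\ln(1/\epsilon)$. The case $\theta=1$ gives $\mathcal R(\Pi)\subset\mathcal H_{1/e}(\Pi)$. ∎

### C. Sign sequences

**Proof of Theorem 5, part 1:** Let the groups be $G_1,\dots,G_b$. Apply Lemma 3 within each group to obtain independent random sets $S_i\subset G_i$. Let $\lambda$ be the law of $S=\bigcup_iS_i$. Then $\mathbb E|S|\le\kappa_{t_0}^*\rho([t])$, and the marginals of $S$ equal $\rho$ if $t_0\le2$.

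Let $\Gamma$ be the group of diagonal $t\times t$ sign matrices that are constant on each $G_i$. Fix $\pi\in\Pi$. Let $\tilde\mu$ be the law of $DV$, where $D$ is uniform in $\Gamma$ and independent of $V$. We first show that $\psi(\lambda,\tilde\mu)=0$.

This quantity is the supremum of
$$F(W)=\mathbb E\dim(DV\cap W)+\mathbb E\dim(K_S\cap W)-\dim W.$$
By Fatou's lemma, $F$ is upper semicontinuous on each Grassmannian, so it attains its maximum. It is invariant under $\Gamma$. For any fixed subspace $U$,
$$\dim(U\cap W)+\dim(U\cap W')\le\dim(U\cap(W+W'))+\dim(U\cap W\cap W').$$
Hence $F(W)+F(W')\le F(W+W')+F(W\cap W')$, and a sum of maximizers is a maximizer.

Summing the $\Gamma$-translates of one maximizer gives a $\Gamma$-invariant maximizer $W$. The projection on $\mathbb R^{G_i}$ is a linear combination of elements of $\Gamma$, so $W=\bigoplus_iW_i$ with $W_i\subset\mathbb R^{G_i}$. By invariance and Lemmas 2 and 3,
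$$\mathbb E\dim(DV\cap W)=d_\pi(W)\le c_\rho(W)=\sum_ic_{\rho|_{G_i}}(W_i)\le\sum_i\mathbb E\,r_{W_i}(S_i)=\mathbb E\,r_W(S).$$
Thus $\psi(\lambda,\tilde\mu)=0$.

It remains to realize $\tilde\mu$ with fixed signs. Take the matrices $\Phi^j$ of Theorem 2 for $\lambda$ at a length $N_0$, with sample set $\Omega$. Use $L=2^{bN_0}$ blocks of length $N_0$, one for each function $\sigma:\Omega\to\Gamma$. In block $\sigma$, multiply the sample at position $x$ by $\sigma(x)$. This amounts to one fixed sign sequence for each group.

Terminal $j$ then applies $H_L\otimes\Phi^j$, which is a set of rows of $H_{LN_0}$. Since $H_L$ is invertible, this is equivalent to applying $\Phi^j$ to each block separately. By (4), the loss is the average of the losses over all $\sigma$, which is exactly $\Delta_{N_0}(\tilde\mu)$. By (14), it is at most $\tau_{N_0}d(\pi)$ for every $\pi\in\Pi$. Keep the lengths with $\tau_{N_0}\le\epsilon$. ∎

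**Remark 5.** The guarantees are asymptotic. Our bound on $\tau_N$ decays slowly, and listing all sign patterns makes the block length in Theorem 5 exponential in $N_0$. We do not claim that either dependence is optimal.

## Appendix A: Proof of the converse parts

**Proof of Theorem 1:** Fix $W$. The space in (4) contains the intersection of $\mathcal C_W$ and $\bigoplus_x(V_x\cap W)$. Both are subspaces of $W^\Omega$, so the intersection has dimension at least
$$\dim\mathcal C_W+\sum_x\dim(V_x\cap W)-N\dim W.$$
By (5), the expectation of this quantity is $N(d_\pi(W)-\mathbb E_{\lambda_N}r_W(S))$. ∎

**Proof of Theorem 4, converse part:** For the source $U\mathbf 1_A$, the tangent space is the fixed line $W_A=\mathbb R\mathbf 1_A$. The constraints of $\mathcal R(\Pi_k)$ say that $\rho(A)\ge1$ whenever $|A|\ge k$. So the vector $(\frac1k,\dots,\frac1k)$, of sum rate $t/k$, belongs to $\mathcal R(\Pi_k)$.

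For $W=W_A$, condition (3) says that $\mathbb P(S\cap A=\emptyset)\le\epsilon$. Averaging over all $k$-sets $A$ and applying Jensen's inequality gives
$$\epsilon\ \ge\ \mathbb E\prod_{i=0}^{k-1}\Big(1-\frac{|S|}{t-i}\Big)_+\ \ge\ \Big(1-\frac{\mathbb E|S|}{t-k+1}\Big)_+^k.$$
Hence
$$\mathbb E|S|\ge(t-k+1)(1-\epsilon^{1/k}),\tag{16}$$
and therefore
$$\kappa_t(\epsilon)\ge\frac{t-k+1}t\;k\,(1-\epsilon^{1/k}).$$

For $\epsilon=0$, maximizing over $k$ gives $\kappa_t(0)\ge\kappa_t^*$. For $\epsilon>0$, the choice $k=\lfloor\sqrt t\rfloor$ makes the right side tend to $\ln(1/\epsilon)$. Finally, if $\mathcal R(\Pi)\subset\mathcal H_\epsilon(\Pi)$ for all $t$ and $\Pi$, then $\kappa_t(\epsilon)\le1$ for all $t$, which forces $\epsilon\ge1/e$. ∎

**Proof of Theorem 5, parts 2 and 3:** Let $G$ be a group of size $t_0$, and consider the sources $U\mathbf 1_A$ with $A\subset G$ and $|A|=k$. Their Rényi information region contains $\frac1k\mathbf 1_G$, of sum rate $t_0/k$. The terminals outside $G$ observe zero, so Theorem 1 applies to $G$ alone. By (16), an $\epsilon$-REP grouped ensemble has sum rate at least $(t_0-k+1)(1-\epsilon^{1/k})$. Letting $\epsilon\downarrow0$ and maximizing over $k$ proves part 2.

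For part 3, take three terminals in one group, and let $S$ have the profile of these three. A uniformly chosen pair of them misses $S$ with probability $1,\frac13,0,0$ when $|S|=0,1,2,3$, respectively. In each case this is at least $(2-|S|)/3$. By Theorem 1, one of the three corresponding sources in $\Pi_2$ has loss at least $(2-\mathbb E|S|)/3$. Each has RID $1$, and $\limsup_N\mathbb E|S|\le\frac32$. Hence $\epsilon\ge\frac16$. ∎

## Appendix B: Proof of Lemma 1

Put $Y=BX$. We first show that countable side information can be revealed. Let $J$ take values in the positive integers. Suppose that the law of $X$ given $(Y,J)$ almost surely has RID $\delta(J)$. We claim that $d(X|Y)=\mathbb E\,\delta(J)$.

Conditioning also on $\min(J,R)$ changes $H([X]_\ell|Y)$ by at most $\log R$. Under every conditional law we have
$$H([X]_\ell)\le H([X]_1)+t\log\ell.$$
The first term on the right has finite mean, because $\mathbb E\|X\|^2<\infty$. Divide by $\log\ell$ and let $\ell\to\infty$. By dominated convergence, the event $J<R$ contributes $\mathbb E[\delta(J);J<R]$. The event $J\ge R$ contributes between $0$ and $t\,\mathbb P(J\ge R)$. Letting $R\to\infty$ proves the claim.

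Now condition on the indicators $\Theta_i$ and on the values of the discrete coordinates. There are countably many possibilities. For each of them, $X=\tilde g(U)$, where $\tilde g$ is analytic on some $\mathbb R^m$ and $U$ has a density. The case $m=0$ is trivial.

Let $a$ and $b$ be the largest ranks of the Jacobians of $\tilde g$ and $B\tilde g$. The zero set of a nonzero analytic function is closed and has measure zero, so both ranks are attained on an open set $O$ of full measure. On $O$ we have $\dim(V\cap\ker B)=a-b$.

Apply the constant rank theorem first to $\tilde g$, and then to the restriction of $B$ to its local image. Near each point of $O$, this gives smooth coordinates $w_1,\dots,w_m$ with two properties:

- $\tilde g$ depends only on $(w_1,\dots,w_a)$ and is an embedding in these variables;
- $B\tilde g$ depends only on $(w_1,\dots,w_b)$ and is an embedding in these variables.

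Split $O$ into countably many Borel pieces, each contained in a compact coordinate box of such a chart. Let $J$ record the indicators, the discrete values and the piece containing $U$.

Given $J$, knowing $Y$ is equivalent to knowing $(w_1,\dots,w_b)$. Given both, the vector $(w_{b+1},\dots,w_a)$ is bounded and almost surely has a density, so its RID is $a-b$ by Rényi's theorem [17]. The vector $X$ is a bi-Lipschitz image of it. A bi-Lipschitz map changes quantized entropies by an amount bounded in $\ell$, since the image or preimage of a quantization cell meets a bounded number of cells. Thus $\delta(J)=a-b=\dim(V\cap\ker B)$ almost surely, and the claim above proves the lemma. ∎
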